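\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Rm}{R_{\rm m}}
\newcommand{\bmx}{b_{\rm m}}
\newcommand{\tc}{\tau_{\rm c}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\re}{\operatorname{Re}}

\title{Global dynamics and the onset of oscillation in a time-delayed feedback-evolving game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When cooperators return a share of their harvest to a common resource after a delay, the coexistence state can lose its local stability at a Hopf delay $\tc$. This local fact does not tell us when oscillations really begin. We study the global dynamics of the model of Yan, Chen, Qiu and Szolnoki. If there is no coexistence state, all positive solutions converge for every delay. If there is one, the system is permanent, and generic solutions oscillate forever for every $\tau>\tc$. We then locate the onset of oscillation in two parameter regimes. When strategies evolve sufficiently fast, all positive solutions converge for $\tau\le\tc$, and a periodic solution exists for every $\tau>\tc$. When the growth rate approaches the harvesting rate from below and the expected fine decreases in proportion to their difference, the onset lies at $\tc^{2/3+o(1)}$, while $\tc\to\infty$. Thus cycles can exist at an arbitrarily small fraction of the Hopf delay. We also show that the Hopf bifurcation is subcritical on an open set of parameters.
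\end{abstract}

\noindent{\it Keywords}: cooperation, common-pool resource, feedback-evolving game, time delay, global stability, periodic solution

\section{Introduction}

The users of a renewable resource change its abundance, and its abundance changes their incentives. Feedback-evolving games describe this loop by coupling a replicator equation to an equation for the environment \cite{weitz,tilman}. They have been used to study inspection and punishment \cite{chen}, and limit cycles in such games without delay have been analysed by bifurcation methods \cite{gong}.

Yan \emph{et al.} \cite{yan} added a delay between the contribution of cooperators and its effect on the resource. For contributions proportional to the harvest, they classified the local stability of all fixed points. Their main finding is that the coexistence state is stable below a critical delay $\tc$ and undergoes a Hopf bifurcation there. They also derived normal form expressions and reported that the bifurcation is supercritical.

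These results describe solutions near a fixed point, and cycles only for delays near $\tc$. They leave open whether a large disturbance dies out when $\tau<\tc$, and whether cycles survive when $\tau$ is well above $\tc$. For the delayed logistic equation, the first question was Wright's conjecture, settled with computer assistance in \cite{vdbj}. The second is often treated with Wu's global Hopf theorem \cite{wu}, as in \cite{weili} and, for a predator--prey system with a similar delayed term, in \cite{elkhateeb}. Those results concern other equations, and we know of no global analysis of the model in \cite{yan}.

Here we give such an analysis. The stable boundary states of \cite{yan} turn out to attract all positive solutions. In the coexistence region, generic solutions oscillate for all $\tau>\tc$. Our two main results concern the true onset of oscillation. It equals $\tc$ exactly when strategies evolve sufficiently fast. It is only $\tc^{2/3+o(1)}$ in a limit where the resource almost sustains full defection and punishment is weak. Along the way we correct two statements of \cite{yan}: the bifurcation is not always supercritical, and the mean cooperation level on a cycle is strictly above its equilibrium value.

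\section{Model and Methods}

A population of size $N$ uses a resource $y$ with growth rate $r$ and capacity $\Rm$. Each individual harvests $\bmx y/\Rm$. Cooperators, whose fraction is $x$, return a share $\alpha\in(0,1]$ of it, which arrives after a delay $\tau$. Defectors pay a fine $\beta$ with probability $p$. With $e_D=N\bmx/\Rm$ and $e_C=(1-\alpha)e_D$, the model of \cite{yan} is
\begin{equation}\label{model}
\begin{cases}
\dot x=x(1-x)\,(p\beta-\alpha\bmx y/\Rm),\\
\dot y=ry(1-y/\Rm)-e_Dy+\alpha e_D\,x(t-\tau)y(t-\tau).
\end{cases}
\end{equation}
A solution is \emph{positive} if its continuous initial history satisfies $0<x<1$ and $y>0$. A \emph{cycle} is a nonconstant positive periodic solution. Put
\[
y_C=\Rm\Big(1-\frac{e_C}{r}\Big),\quad y_D=\Rm\Big(1-\frac{e_D}{r}\Big),\quad
y_*=\frac{\Rm p\beta}{\alpha\bmx},\quad K=\frac{y_*-y_D}{y_C-y_D}.
\]
The possible fixed points are $F_0=(0,0)$, $F_1=(1,0)$, $F_2=(0,y_D)$, $F_3=(1,y_C)$ and $F_4=(K,y_*)$. The last one is interior exactly when $0<K<1$.

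In that case we define
\[
B=\alpha e_DK,\quad s=\frac{ry_*}{\Rm B},\quad \kappa=\frac{p\beta}{B},\quad a=1+s,\quad d=\kappa(1-K).
\]
With time and delay measured in units of $1/B$, the characteristic equation at $F_4$ is
\begin{equation}\label{char}
\Delta(\lambda)=\lambda^2+a\lambda+(d-\lambda)\ee^{-\lambda\tau}=0 .
\end{equation}
Let $\omega>0$ solve $\omega^4+(a^2-1)\omega^2=d^2$, and let $\theta=\arctan(a/\omega)-\arctan(\omega/d)\in(0,\pi/2)$. In the original units, imaginary roots occur exactly at
\[
\tau_n=\frac{\theta+2\pi n}{B\omega},\quad n=0,1,2,\dots,\qquad \tc=\tau_0 .
\]
They form one simple pair, which crosses transversally to the right. Hence $F_4$ is locally stable for $\tau<\tc$ and unstable for $\tau>\tc$ \cite{yan,kuang}.

To go beyond this, we use comparison arguments \cite{smith}, integral estimates along solutions in the spirit of Popov \cite{popov}, global Hopf continuation \cite{wu}, and return maps, which go back to Jones \cite{jones}. We order the results by the growth rate of the resource and give the proofs in the appendices.

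\section{Results}

\subsection{Slowly growing resource pool}

If $r\le e_C$, then $K>1$ and the resource is lost from every positive initial state. This is the first case of the following theorem, which covers all parameters without an interior fixed point, border cases included.

\begin{theorem}\label{t1}
For every $\tau\ge0$, all positive solutions converge to $F_1$ if $r\le e_C$, to $F_3$ if $r>e_C$ and $K\ge1$, and to $F_2$ if $K\le0$.
\end{theorem}

\subsection{Moderately growing resource pool}

If $e_C<r\le e_D$, then $K>0$. Strong punishment ($K\ge1$) leads to $F_3$ by theorem~\ref{t1}, so it remains to consider $0<K<1$. The next two theorems need no other restriction on $r$.

\begin{theorem}\label{t2}
Suppose that $0<K<1$.
\begin{enumerate}
\item[(1)] For every $\tau\ge0$ there is $c>0$ such that every positive solution eventually satisfies $c\le x\le1-c$ and $c\le y\le1/c$. It either converges to $F_4$ or oscillates persistently:
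\[
\liminf x<K<\limsup x,\qquad \liminf y<y_*<\limsup y .
\]
\item[(2)] The time averages on any cycle satisfy
\[
\langle y\rangle=y_*,\qquad \langle x\rangle=K+\frac{r\,\langle(y-y_*)^2\rangle}{\alpha e_D\Rm y_*}>K .
\]
\item[(3)] If $\tau\le[r+4\alpha e_D(1+\alpha\bmx/r)]^{-1}$, all positive solutions converge to $F_4$.
\item[(4)] If $\tau>\tc$, the solution oscillates persistently for all positive histories outside a meagre set (in the uniform topology).
\item[(5)] For every $\tau>\tau_1$ there is a cycle.
\end{enumerate}
\end{theorem}

Now multiply $\bmx$, $\Rm$ and $\beta$ by a common factor $\chi$. This leaves $e_C$, $e_D$, $K$ and the equation for $y/\Rm$ unchanged, and multiplies the replicator equation by $\chi$. So $\chi$ is the relative speed of strategy change considered in \cite{weitz,tilman}. For large $\chi$ the local threshold is exactly the global one.

\begin{theorem}\label{t3}
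For every parameter set with $0<K<1$ there is $\chi_0$ such that the following holds for all $\chi\ge\chi_0$, with $\tc=\tc(\chi)$.
\begin{enumerate}
\item[(1)] If $0\le\tau\le\tc$, all positive solutions converge to $F_4$.
\item[(2)] For every $\tau>\tc$ there is a cycle.
\end{enumerate}
\end{theorem}

Part (1) cannot be extended to all parameters. In the following limit $K\to0$ and $\tc$ is of order $1/(e_D-r)$, but cycles appear much earlier.

\begin{theorem}\label{t4}
Fix $N$, $\Rm$, $\bmx$, $\alpha$ and the ratio $p\beta/(e_D-r)>0$. For every $\varepsilon>0$ the following holds when $e_D-r>0$ is small enough.
\begin{enumerate}
\item[(1)] If $0\le\tau\le\tc^{2/3-\varepsilon}$, all positive solutions converge to $F_4$.
\item[(2)] For every $\tau\ge\tc^{2/3+\varepsilon}$ there is a cycle.
\end{enumerate}
\end{theorem}

Along the cycles that we construct below $\tc$, delayed contributions make the resource overshoot. Cooperation then becomes costly and almost disappears, and the resource collapses. During its slow recovery cooperators regain the majority, which prepares the next overshoot.

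Small cycles can also coexist with the stable fixed point.

\begin{proposition}\label{p1}
On a nonempty open set of parameters with $e_C<r<e_D$ and $0<K<1$, the Hopf bifurcation at $\tc$ is subcritical.
\end{proposition}

\subsection{Rapidly growing resource pool}

If $r>e_D$, theorem~\ref{t1} gives full cooperation for $K\ge1$ and full defection for $K\le0$. In between, theorems~\ref{t2} and~\ref{t3} apply. Here $\liminf y\ge y_D>0$, which yields a further explicit criterion.

\begin{proposition}\label{p2}
If $r>e_D$, $0<K<1$ and $\tau p\beta\ln(y_*/y_D)<4K$, all positive solutions converge to $F_4$.
\end{proposition}

\section{Discussion}

The local classification of \cite{yan} is globally valid whenever there is no coexistence state. When there is one, the meaning of the Hopf delay depends on the regime. If strategies respond fast enough, any delay up to $\tc$ allows recovery from any positive initial state. In the regime of theorem~\ref{t4}, a delay far below $\tc$ already permits repeated collapses, which linear analysis cannot detect. Moreover, cycles raise the average cooperation level, so a high average need not indicate a well managed resource.

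Some questions remain open. We have not located the onset of oscillation outside the regimes of theorems~\ref{t3} and~\ref{t4}, and we give no numerical value for $\chi_0$. For general parameters and $\tc<\tau\le\tau_1$, we prove that generic solutions oscillate, but not that a cycle exists at every such delay. We make no claim about uniqueness or stability of the cycles in theorems~\ref{t2}--\ref{t4}.

\section*{Appendix A. Dynamics without an interior fixed point}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

By the method of steps, positive solutions exist for all $t\ge0$ and stay positive. The delayed term has a nonnegative coefficient, so the resource equation obeys the comparison principle \cite[chapter 5]{smith}.

Freeze $x$ at $x_0\in[0,1]$. The largest equilibrium of the resulting scalar equation is $Y(x_0)=\max\{0,y_D+x_0(y_C-y_D)\}$. Large constants are supersolutions, and small positive constants are subsolutions if $Y(x_0)>0$. The solutions starting from these constants are monotone, so all positive solutions tend to $Y(x_0)$, as in the model of Aiello and Freedman \cite{aiello}. Comparison now gives, for all parameters,
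\begin{equation}\label{cmp}
Y(\liminf x)\le\liminf y\le\limsup y\le Y(\limsup x).
\end{equation}

\begin{proof}[Proof of theorem~\ref{t1}]
The derivative of $\ln[x/(1-x)]$ is a positive constant times $y_*-y$. If $K>1$, then $Y(1)<y_*$, so $x\to1$ and $y\to Y(1)$. If $K<0$, then $Y(0)>y_*$, so $x\to0$ and $y\to y_D$.

If $K=1$, then $w=y-y_*$ satisfies $\dot w\le-(\alpha e_D+ry_*/\Rm)w+\alpha e_Dw(t-\tau)$. Hence $w\le C\ee^{-ct}$ for some $c,C>0$, and $x$ has a limit $x_\infty\in(0,1]$. If $x_\infty<1$, then $y\to Y(x_\infty)<y_*$, which forces $x\to1$. Thus $x_\infty=1$. If $K=0$, then $\dot y\ge ry(y_*-y)/\Rm$ gives $w\ge-C\ee^{-ct}$, and the same argument shows $x\to0$. In both cases \eqref{cmp} gives the limit of $y$.
\end{proof}

\section*{Appendix B. Dynamics with an interior fixed point}
\setcounter{equation}{0}\renewcommand{\theequation}{B.\arabic{equation}}

From now on $0<K<1$. Time and all delays, including $\tau_n$, are measured in units of $1/B$. Put $\gamma=1/K$, $\delta=1-s=(e_D-r)/B$, and
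\[
g=\frac xK=1+h,\quad v=\frac y{y_*}=1+u,\quad q=gv-1,\quad \eta=\ln v,\quad \xi=\ln\frac{x(1-K)}{K(1-x)} .
\]
Then $h=H(\xi)$, where $H(0)=0$ and $0<H'=g(1-Kg)\le\min\{g,\gamma/4\}$. For a function of time, a subscript $\tau$ or $\sigma$ denotes a lag, as in $u_\sigma(t)=u(t-\sigma)$. System \eqref{model} becomes
\begin{equation}\label{sys}
\dot\xi=-\kappa u,\qquad \dot v=-f(v)+(gv)_\tau,\qquad f(v)=\delta v+sv^2=v(1+su).
\end{equation}
We also use the equivalent forms
\begin{equation}\label{forms}
\dot u=-au-su^2+q_\tau=-(1+sv)u+q_\tau,\qquad
\dot\eta=h_\tau-su+g_\tau(v_\tau/v-1).
\end{equation}
The constant $V=1+\gamma/s$ is a supersolution for $v$, and by \eqref{cmp} eventually $v\le V$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection*{B1. Permanence}

For a positive solution let $L=\max\{0,-\liminf\xi\}$, $\Lambda=\max\{0,-\liminf\eta\}$ and $\Xi=\limsup\xi$. Let $\xi_G$ be the value of $\xi$ at which $g=G$.

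\begin{lemma}\label{perm}
The numbers $L$, $\Lambda$, $\Xi$ are bounded above, uniformly over positive solutions and over $\tau$ in bounded sets, and $\Lambda\le\ln2+\tau+2L/\kappa$. If $\nu>0$ and $(1+\nu)\ee^{\nu\tau}<G<\gamma$, then $g\ge G$ cannot hold for all large $t$, and
\begin{equation}\label{Xi}
\Xi\le\xi_G+\kappa(\tau+\Lambda/\nu).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $v\le V$. We consider three kinds of time intervals, each starting at a time $t_0$.

Suppose $g\le1/2$ on the interval. Choose $v_1\in(0,1)$ with $f(v_1)\ge v_1/2$ and $f'(v_1)\ge3/4$, and $\mu>0$ with $\mu+\ee^{\mu\tau}/2\le3/4$. Then $v_1+V\ee^{-\mu(t-t_0-\tau)}$ is a supersolution for $t\ge t_0+\tau$. After a bounded time, $\xi$ therefore increases at a fixed positive rate. So the interval is finite and $L$ is bounded.

Suppose $g\ge G$ on the interval. Let $v_0=\min\{1,\min_{[t_0,t_0+\tau]}v\}$, and choose $v_2>1$ with $[1+\nu+s(v_2-1)]\ee^{\nu\tau}\le G$. Then $\min\{v_0\ee^{\nu(t-t_0-\tau)},v_2\}$ is a subsolution for $t\ge t_0+\tau$. So the interval is finite, and $\xi$ does not increase after time $t_0+\tau+\nu^{-1}\ln(1/v_0)$. Since $\dot\xi\le\kappa$, this proves \eqref{Xi}.

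Suppose $v\le1/2$ on the interval. Then $\dot\xi\ge\kappa/2$, so the interval is finite by the previous case. If $v(t_0)=1/2$ and $t_0$ is large, then $g\ge1$ from time $t'=t_0+2L/\kappa+o(1)$ on. We have $\dot\eta\ge-1$ up to $t'+\tau$, and after that time constants in $(0,1)$ are subsolutions. This gives the bound on $\Lambda$. Admissible $G,\nu$ exist for any bounded range of $\tau$, so $\Xi$ is bounded too.
\end{proof}

\begin{proof}[Proof of theorem~\ref{t2}(1)]
Lemma~\ref{perm} gives the bounds and makes the $\omega$-limit set compact. If $\limsup u\le0$ or $\liminf u\ge0$, then $\xi$ is monotone along each entire solution in that set. Such a solution tends to the only equilibrium $\xi=u=0$ in both time directions, so it is constant. By \eqref{cmp}, the same applies if $\limsup\xi\le0$ or $\liminf\xi\ge0$.
\end{proof}

\subsection*{B2. Time averages and short delays}

Here and in B4, $\int$ means $\int_0^T{\rm d}t$ and $\|\cdot\|$ is the norm of $L^2(0,T)$. We write $O_T(1)$ for a term that stays bounded as $T\to\infty$, and $\doteq$ for equality up to such a term. We shift the time origin so that all eventual bounds hold on $[-2\tau,\infty)$. By lemma~\ref{perm} and $\dot\xi=-\kappa u$,
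\begin{equation}\label{null}
\textstyle\int\varphi(\xi)\,u\doteq0\quad\text{for every continuous }\varphi .
\end{equation}
Since $q=h+gu$, integrating the two equations \eqref{forms} gives
\begin{equation}\label{mean}
\textstyle s\|u\|^2\doteq\int h\doteq\int g_\tau(1-v_\tau/v)\le\int g_\tau(\eta-\eta_\tau).
\end{equation}
The first relation and $\int u\doteq0$ prove theorem~\ref{t2}(2).

\begin{lemma}\label{short}
Suppose that a positive solution eventually satisfies $g\le\bar g$, where $\bar g\ge1$. If $a\tau\le1$ and $4\tau\bar g(1+\kappa/s)\le1$, it converges to $F_4$.
\end{lemma}

\begin{proof}
By \eqref{cmp}, eventually $su\le\bar g$. Thus $\dot\eta\ge-2\bar g$, $v_\tau/v\le2$, and $|v_\tau/v-1|\le2|\eta-\eta_\tau|$. Multiply the equation for $\eta$ by $\dot\eta$ and use $\int u\dot\eta\doteq0$. We get
\[
\|\dot\eta\|^2\le\|h\|^2+\tfrac14\|\dot\eta\|^2+2\tau\bar g\|\dot\eta\|^2+O_T(1),
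\]
so $\|\dot\eta\|^2\le4\|h\|^2+O_T(1)$. In the last term of \eqref{mean} we may replace $g_\tau$ by $h_\tau$. Therefore
\[
s\|u\|^2\le\tau\big(\|h\|^2+\tfrac14\|\dot\eta\|^2\big)+O_T(1)\le2\tau\|h\|^2+O_T(1).
\]
On the other hand, \eqref{null} and $|\dot h|\le\kappa\bar g|u|$ give
\[
\textstyle\|h\|^2\doteq\int h_\tau q_\tau\doteq\int\big[-\dot h_\tau u+a(h_\tau-h)u+sh_\tau u^2\big]\le\bar g(2\kappa+s)\|u\|^2+O_T(1).
\]
As $2\tau\bar g(2\kappa+s)<s$, we have $u\in L^2(0,\infty)$. Uniform continuity gives $u\to0$ and $\dot u\to0$, and hence $h\to0$.
\end{proof}

Theorem~\ref{t2}(3) is the case $\bar g=\gamma$, because $B\gamma=\alpha e_D$, $Ba\le\alpha e_D+r$ and $\kappa/s=\alpha\bmx/r$.

\begin{proof}[Proof of proposition~\ref{p2}]
Here $\liminf v\ge y_D/y_*=1-1/s$, so $|\eta|\le[s\ln(y_*/y_D)+o(1)]|u|$ as $t\to\infty$. The last term of \eqref{mean} equals $\int(g_\tau-g)\eta+O_T(1)$, and $|\dot g|\le\kappa\gamma|u|/4$. Hence $u\in L^2(0,\infty)$ if $\tau\kappa\gamma\ln(y_*/y_D)<4$, which is the stated condition.
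\end{proof}

\subsection*{B3. Delays beyond the Hopf value}

\begin{proof}[Proof of theorem~\ref{t2}(4)]
Let $S$ be the time-$\tau$ map on histories $(\xi,u)$. It is $C^1$ and takes values in the closed subspace $X$ of histories with $\dot\xi=-\kappa u$.

At every positive history, $DS$ maps $X$ onto a dense subspace of $X$. Indeed, a variation $(\hat\xi,\hat u)$ acts only through $\hat\xi(0)$, $\hat u(0)$ and $\hat q=g\hat u+vH'(\xi)\hat\xi$. Suitable values of these three data produce any $C^1$ element of $X$. Given $\hat\xi(0)$ and a continuous $\hat q$, we find $\hat u$ from a Volterra equation. Changing $\hat u$ near $0$ then adjusts $\hat u(0)$, with an arbitrarily small $L^1$ change in $\hat q$. It follows that every $DS^n$ has dense range in $X$.

For $\tau>\tc$, split $X=X^{\rm u}\oplus X^{\rm cs}$ according to the spectrum of the compact operator $DS(0)$ outside and inside the closed unit disc. Then $X^{\rm u}\ne0$. Use an adapted norm, and let $\mathcal W\subset X$ be the closed set of points whose $S$-orbits stay in a small closed ball about $0$. The difference of two points of $\mathcal W$ lies in the cone $\|\varphi^{\rm u}\|\le\|\varphi^{\rm cs}\|$, since otherwise it would stay outside the cone and grow geometrically. If $S^{-n}(\mathcal W)$ had an interior point, the range of $DS^n$ at that point would lie in this proper closed cone, contradicting density. All histories attracted to $F_4$ thus lie in the meagre set $\bigcup_{n\ge1}S^{-n}(\mathcal W)$. Part (1) completes the proof.
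\end{proof}

Let $P_{\rm c}=2\pi/\omega$. Consider the triples $(z,\tau,P)$ in which $z=(\xi,\eta)$ is a cycle with delay $\tau$ and period $P$, not necessarily minimal. Their closure $\Sigma$ adds only the \emph{centres} $(0,\tau_n,jP_{\rm c})$, $j\ge1$.

\begin{lemma}\label{branch}
There is a connected set $\mathcal C$ of such triples, containing no centre, which accumulates at $(0,\tc,P_{\rm c})$ and on which $P$ is unbounded.
\end{lemma}

\begin{proof}
Wu's theorem \cite[theorem 3.3]{wu} applies to smooth delay equations with nondegenerate equilibria and isolated centres. It states that the component of a centre in $\Sigma$ is either unbounded, or contains finitely many centres whose first crossing numbers sum to zero. We apply it with time rescaled by $\tau$ and parameter $\ln\tau$. The only equilibrium is $z=0$, and $\Delta(0)\neq0$. The first crossing number is $-1$ for $j=1$ and $0$ for $j\ge2$. So on the component of $(0,\tc,P_{\rm c})$ one of $z$, $\ln\tau$, $P/\tau$ is unbounded.

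A cycle with $P=\tau$ would solve the undelayed system, which lemma~\ref{short} excludes. No centre has $P=\tau$ either. Hence $\tau<P$ on the component. Lemma~\ref{short} also keeps $\tau$ away from $0$. If $P$ were bounded, all three quantities would be bounded by lemma~\ref{perm}. So $P$ is unbounded.

By the local Hopf theorem \cite[chapter X]{diekmann}, all small cycles near $\tau_n$ belong to a single family, parametrized by amplitude and phase. Each centre therefore has a connected punctured neighbourhood in $\Sigma$. Removing the centres from the component thus leaves a connected set $\mathcal C$.
\end{proof}

A cycle with delay $\tau$ and period $P$ is also a cycle with delay $\tau+P$ (see \cite{yanchuk} for this reappearance property). On $\mathcal C$, the function $\tau+P$ is unbounded and comes arbitrarily close to $\tc+P_{\rm c}=\tau_1$. This proves theorem~\ref{t2}(5).

\subsection*{B4. Fast strategy dynamics: convergence}

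We prove theorem~\ref{t3}(1). The numbers $s,K$ are fixed and $\kappa$ is proportional to $\chi$. In this subsection $c$, $C$ and the constants in $O(\cdot)$ depend only on $s,K$, whereas $O_T(1)$ may depend on everything except $T$. The case $\tau=0$ is covered by lemma~\ref{short}. Since $\theta\le a/\omega$ and $\omega^2\ge d-(a^2-1)/2$, we have $0<\tau\le\tc\le C/\kappa$ for large $\kappa$. Put $\epsilon=\kappa^{-1/4}$.

The plan is to show that, in the energy balance of the leading mode, the quartic term $\int h^2u^2$ dominates all other nonlinear terms.

\medskip\noindent\emph{Step 1: eventually $|u|\le C\epsilon$.}
From $v\le V$ we get $\dot\eta\ge-C$, then $v_\tau/v\le C$, and then $|\dot\eta|\le C$. Hence $u_\tau=u+O(\tau)$ and $\dot\eta=h_\tau-su+O(\tau)$. Let $\zeta=\xi_\tau/\kappa$ and $\mathcal H(\xi)=\int_0^\xi H$, and consider the modified Volterra function
\[
W=u-\eta+\mathcal H(\kappa\zeta)/\kappa-\nu uH(\zeta).
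\]
The part without $\nu$ has derivative $-su^2+O(\tau)$. For $\kappa\ge1$ we have $h_\tau H(\zeta)\ge H(\zeta)^2$, so
\[
\tfrac{\rm d}{{\rm d}t}[uH(\zeta)]=v(h_\tau-su)H(\zeta)-H'(\zeta)uu_\tau+O(\tau)\ge\tfrac12H(\zeta)^2-Cu^2-C\tau .
\]
Also $u-\eta\ge cu^2$ and $\mathcal H(\kappa\zeta)/\kappa\ge\mathcal H(\zeta)\ge cH(\zeta)^2$. For a small fixed $\nu>0$ we obtain
\[
W\ge cu^2,\qquad \dot W\le-c[u^2+H(\zeta)^2]+C\tau .
\]
At each time, either $\dot W\le-\tau$ or $|u|+|\zeta|\le C\sqrt\tau$. In the second case $W\le C\sqrt\tau$, because $H$ is bounded. Thus eventually $W\le C\sqrt\tau$, which proves the claim.

\medskip\noindent\emph{Step 2: quartic terms.}
Let $Q=\|hu\|^2$ and $R=\|u^2\|^2$. Suppose, for a contradiction, that $Q\to\infty$ as $T\to\infty$. The estimates below hold for all sufficiently large $T$. We have
\begin{equation}\label{hdot}
\dot h=-du-\kappa m,\qquad m=(1-2K-Kh)hu,\qquad\|m\|\le C\sqrt Q .
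\end{equation}
Since $q_\sigma-h=(h_\sigma-h)+(gu)_\sigma$,
\begin{equation}\label{qh}
|q_\sigma-h|\le C|u_\sigma|+\frac C\tau\int_0^\tau|u(t-\sigma')|\,{\rm d}\sigma'\qquad(0\le\sigma\le\tau),
\end{equation}
and the same bound holds for $|h_\sigma-h|$. With \eqref{forms} this gives $\|u\dot u\|\le\sqrt Q+C\sqrt R+O_T(1)$. Integrating the derivative of $hu^3$ yields
\[
\textstyle dR\doteq-\kappa\int mu^3+3\int hu^2\dot u .
\]
Hence $R\le C\epsilon\sqrt{QR}+CQ/\kappa$, and so
\begin{equation}\label{R}
R\le C\epsilon^2Q .
\end{equation}

\medskip\noindent\emph{Step 3: cubic terms.}
Let $I_1=\int hu^2$ and $I_2=\int u^3$. We claim that, for $0\le\sigma\le\tau$,
\begin{equation}\label{cubic}
\textstyle|I_1|+|I_2|\le C\epsilon Q,\qquad
|\int huq_\sigma|+|\int u^2q_\sigma|+|\int mq_\sigma|\le CQ .
\end{equation}
Take either $(w,E)=(hu,Q)$ or $(w,E)=(u^2,\epsilon Q)$. For $\sigma\ge0$ define
\[
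\Phi(\sigma)=\int_0^Tw(t+\sigma)h(t)\,{\rm d}t,\qquad \Psi(\sigma)=\int_0^Tw(t+\sigma)u(t)\,{\rm d}t .
\]
Differentiate, integrate by parts, and insert \eqref{hdot} and \eqref{forms}. We have $\|w(\cdot+\sigma)\|^2\le\|w\|^2+C\sigma$, and $\|w\|\sqrt Q\le CE$ by \eqref{R}. The Cauchy--Schwarz inequality therefore gives, for all $\sigma\ge0$,
\begin{equation}\label{corr}
\begin{aligned}
|\Phi'(\sigma)-d\Psi(\sigma)|&\le C\kappa E(1+\sigma),\\
|\Psi'(\sigma)-a\Psi(\sigma)+\Phi(\sigma+\tau)+\Psi(\sigma+\tau)|&\le CE(1+\sigma).
\end{aligned}
\end{equation}
Put $|F|_*=\sup_{\sigma\ge0}\ee^{-\sigma/\tau}|F(\sigma)|$. This is finite for the bounded functions $\Phi,\Psi$, and $|F|_*\le|F(0)|+\tau|F'|_*$. As $\kappa\tau\le C$, \eqref{corr} implies
\[
|\Phi|_*\le|\Phi(0)|+C(|\Psi|_*+E),\qquad|\Psi'|_*\le C(|\Phi|_*+|\Psi|_*+E).
\]
Since $\tau$ is small, it follows that
\begin{equation}\label{Psi}
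|\Psi|_*\le C(|\Psi(0)|+\tau|\Phi(0)|+\tau E).
\end{equation}

For $w=hu$ we have $\Phi(0)\doteq0$ by \eqref{null}, and $\Psi(0)=I_1$. So $|\Phi|_*+|\Psi|_*+|\Psi'|_*\le C(|I_1|+Q)$. Integrating the derivative of $hu^2$ gives $dI_2\doteq-\kappa\int mu^2-2\Psi'(0)$. Hence
\[
|I_2|\le C\epsilon Q+C|I_1|/\kappa .
\]
For $w=u^2$ we have $\Phi(0)=I_1$, $\Psi(0)=I_2$ and $\Psi'(0)\doteq0$. The second line of \eqref{corr} at $\sigma=0$ bounds $|\Phi(\tau)|$ by $C(|\Psi|_*+E)$. The first line gives the same bound for $|\Phi(\tau)-\Phi(0)|$. By \eqref{Psi},
\[
|I_1|\le C(|I_2|+\tau|I_1|+\epsilon Q).
\]
For large $\kappa$ the last two displays prove the first part of \eqref{cubic}.

Now $|\Phi|_*+|\Psi|_*\le CQ$ for both choices of $w$. As $q=h+u+hu$, this bounds $\int wq_\sigma$. To bound $\int mq_\sigma$ it remains to treat $\int h^2uq_\sigma\doteq\int h^2u(q_\sigma-h)$. By \eqref{qh} its modulus is at most $C\sqrt Q\max_{0\le\sigma\le\tau}\|hu_\sigma\|+O_T(1)$, and
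\[
\|hu_\sigma\|\le\|(hu)_\sigma\|+\|(h-h_\sigma)u_\sigma\|\le\sqrt Q+C\sqrt R+O_T(1).
\]
This proves \eqref{cubic}.

\medskip\noindent\emph{Step 4: the leading mode.}
For bounded complex $\mu$ we have $\Delta(\ii\sqrt d+\mu)=\ii\sqrt d\,(2\mu+s-d\tau)+O(1)$. By Rouch\'e's theorem, \eqref{char} has a root
\[
\lambda=\ii\sqrt d-(s-d\tau)/2+O(\kappa^{-1/2}),
\]
and $\re\lambda\le0$ because $\tau\le\tc$. Let $k=\ee^{-\lambda\tau}/\lambda$. Equation \eqref{char} reads $dk=\ee^{-\lambda\tau}-a-\lambda$. So $d\re k=-(s+d\tau)/2+O(\kappa^{-1/2})$, and $-C\le\kappa\re k\le-s/3$. Define
\[
Z=u+kh+\ee^{-\lambda\tau}\int_0^\tau\ee^{\lambda\sigma}q_\sigma\,{\rm d}\sigma .
\]
Differentiation gives the exact identity
\[
\dot Z=\lambda Z+\mathcal N,\qquad\mathcal N=-su^2+\ee^{-\lambda\tau}hu-\kappa km .
\]
Since $Z$ is bounded and $\re\lambda\le0$, the integral $\re\int\bar Z\mathcal N$ is bounded below as $T\to\infty$. We estimate the contributions of the three terms of $Z$.

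By \eqref{cubic}, the term $u$ contributes
\[
-sI_2+\re(\ee^{-\lambda\tau})I_1-\kappa(\re k)\,[(1-2K)I_1-KQ]\le-\tfrac13sKQ+C\epsilon Q .
\]
By \eqref{null}, the term $kh$ contributes $-s(\re k)I_1+O_T(1)$, which is at most $C\epsilon Q$. The last term contributes an integral over $\sigma\in[0,\tau]$ of a real linear combination of $\int u^2q_\sigma$, $\int huq_\sigma$ and $\int mq_\sigma$. The first two coefficients are clearly $O(1)$. The third is $-\kappa|\ee^{-\lambda\tau}|^2\re(\ee^{\bar\lambda\sigma}/\lambda)$, and it is $O(1)$ because
\[
|\re(\ee^{\bar\lambda\sigma}/\lambda)|\le|\re\lambda|/|\lambda|^2+\sigma\le C/\kappa .
\]
So this contribution is at most $C\tau Q$. In total, $\re\int\bar Z\mathcal N\le-(sK/3-C\epsilon)Q$. For large $\kappa$ this tends to $-\infty$, a contradiction.

Thus $hu\in L^2(0,\infty)$, and $hu\to0$ by uniform continuity. On the $\omega$-limit set, $\mathcal H(\xi)$ has derivative $-\kappa hu=0$. So $\xi$ is constant along each solution in that set, which gives $u=0$ and then $h=0$. \qed

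\subsection*{B5. Fast strategy dynamics: cycles}

Put $A=a+\gamma$ and $\hat\tau=1/(2a+\gamma)$. Take $\kappa$ so large that $d\ge A^2$ and $\tau_1\le\hat\tau$, and keep it fixed. Constants may now depend on $\kappa$.

\begin{lemma}\label{nodal}
Let a cycle with $\tau\le\hat\tau$ satisfy $\xi(0)=0$, and $q\le0$, $q\not\equiv0$ on $[-\tau,0]$. Then the first zero $t_1>\tau$ of $\xi$ satisfies $q>0$ on $[t_1-\tau,t_1]$ and $t_1\le C$, where $C$ is independent of the cycle and of $\tau$. The same holds with the signs of $q$ reversed.
\end{lemma}

\begin{proof}
Since $u(0)=q(0)$, \eqref{forms} gives $u\le0$ on $[0,\tau]$ and $u(\tau)<0$. Let $t_0$ be the first zero of $u$ after $\tau$, and $G=g(t_0-\tau)\ge1$. Then $q\le G-1$ on $[-\tau,t_0-\tau]$. We have $G>1$, since otherwise $u$ could not reach $0$. On $[t_0-\tau,t_0]$ we have $\dot u\le a|u|+G-1$. So $u$ needs time at least $1/(a+G)>\tau$ to rise from $1/G-1$ to $0$. Hence $v>1/G$ and $q>0$ on $[t_0-\tau,t_0]$. By steps, $u>0$ and $q=h+gu>0$ on $(t_0,t_1]$.

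With the signs reversed, $G<1$, and $-\dot u\le2a(1-G)$ while $0\le u\le1-G$. So $u$ needs time at least $1/(2a)>\tau$ to fall from $1-G$ to $0$. Hence $v<2-G\le1/G$ and $q<0$ on $[t_0-\tau,t_0]$. The rest of the proof is the same for both signs.

By lemma~\ref{perm}, $v\ge c$, $|\xi|\le C$ and $|h|\ge c|\xi|$. Suppose $t_0>3$. On $[\tau,t_0]$ the function $J=u+\int_{t-\tau}^tu$ is nonpositive, and $\dot J=-svu+(hv)_\tau\ge0$. Thus $|J(2)|\le\int_1^2|J|\le2\xi(2)/\kappa$. On $[3,t_0]$ we have $\dot J\ge c\xi(2)>0$. Therefore $t_0\le C$.

On $[t_0+\tau,t_1)$ we have $q_\tau\ge h$, so $\dot u\ge-Au+h$. Choose $\xi_*>0$ with $\kappa H(\xi)/\xi\ge A^2/2$ for $0<|\xi|\le\xi_*$. The inequality for $\dot u$ brings $\xi$ below $\xi_*$ in bounded time. After that, $\psi=\kappa u/\xi$ satisfies $\dot\psi\ge\psi^2-A\psi+A^2/2$, which allows it to stay finite for time at most $2\pi/A$. So $t_1\le C$.
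\end{proof}

\begin{proof}[Proof of theorem~\ref{t3}(2)]
We count zeros along the branch, as in the classical theory of slowly oscillating solutions \cite{diekmann}. Suppose that $\tau\le\hat\tau$ on all of $\mathcal C$. Call a cycle \emph{slow} if there is $t$ with $\xi(t)=0$ and $q\ne0$ throughout $[t-\tau,t]$. Such a zero is simple, so slowness is an open property. It is closed in $\mathcal C$ by lemma~\ref{nodal}, since $q\equiv0$ on $[t-\tau,t]$ would make the cycle constant.

Cycles near $(0,\tc,P_{\rm c})$ are slow. Indeed, the linear solution $\xi=\sin\omega t$ has $q=(1-K)\sin\omega t-(\omega/\kappa)\cos\omega t$, which is negative on $[-\tc,0]$. So every cycle in $\mathcal C$ is slow.

By lemma~\ref{nodal}, all zeros of $\xi$ on a slow cycle are simple and consecutive zeros are at most $C$ apart. The number of zeros per period $P$ is then locally constant, hence constant on $\mathcal C$. So $P$ is bounded, contradicting lemma~\ref{branch}. Therefore $\mathcal C$ contains a cycle for each $\tau\in(\tc,\hat\tau]$. Theorem~\ref{t2}(5) covers all larger delays.
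\end{proof}

\subsection*{B6. Nearly critical growth: convergence}

In the limit of theorem~\ref{t4}, both $B$ and $K$ are of order $e_D-r$, so $\gamma\to\infty$. The numbers $s$, $\delta$, $\kappa$ and the rescaled $\tc$, $\tau_1$ tend to positive limits. In the original units $\tc$ is of order $\gamma$. It therefore suffices to prove, for each $\varepsilon\in(0,1/3)$ and large $\gamma$, convergence for $\tau\le\gamma^{-1/3-\varepsilon}$ and existence of a cycle for $\tau\ge\gamma^{-1/3+\varepsilon}$. In B6 and B7, constants are independent of $\gamma$, $\tau$ and the solution. Let $\xi^\circ=\ln(\gamma-1)$ be the value of $\xi$ at $x=1/2$.

\begin{proof}[Proof of theorem~\ref{t4}(1)]
Let $\tau\le\tau'=\gamma^{-1/3-\varepsilon}$ and $\Theta=1+\max\{0,\Xi-\xi^\circ\}$. Lemma~\ref{perm} with $G=\gamma/2$ and $\nu=1/\tau'$ gives
\begin{equation}\label{Theta}
\Lambda\le C(1+L),\qquad\Theta\le C(1+\tau'L).
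\end{equation}
We next bound $L$ in terms of $\Theta$. Since $gv=g+(\gamma/\kappa)\frac{\rm d}{{\rm d}t}\ln(1-x)$, the function $U=v+\int_{t-\tau}^tgv$ eventually satisfies $U\le C\gamma\Theta$.

Consider a late interval, starting at $t_0$, on which $g\le\delta/2$. There
\[
\dot U=gv-f(v)\le-cv(1+v).
\]
The integral of $v^2$ over the interval is thus at most $C\gamma\Theta$. Hence the integral of $v$ over any subinterval of length at most $\tau$ is at most $D=1+C\sqrt{\gamma\tau\Theta}$. For $t\ge t_0+\tau$ in the interval, it follows that $1+U\le2D(1+v)$. Also $U\le2V$ there. So $\frac{\rm d}{{\rm d}t}\ln(1+U)\le-cv/D$, and the integral of $v$ over the whole interval is at most $CD\ln\gamma$. Since $\dot\xi\ge-\kappa v$ and $\xi_{\delta/2}\ge-C$, we get $L\le CD\ln\gamma$. With \eqref{Theta},
\[
\tau'L\le C\ln\gamma\,\Big[\tau'+\gamma^{-3\varepsilon/2}\sqrt{1+\tau'L}\Big].
\]
As $L$ is finite, $\tau'L\to0$ and $\tau'\Lambda\to0$ when $\gamma\to\infty$, uniformly over solutions.

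We may now apply \eqref{Xi} with $\nu=1+\Lambda$ and $G=3(2+\Lambda)$. This gives $\Xi\le\xi_G+2\kappa$. Since ${\rm d}\ln g/{\rm d}\xi\le1$, we obtain $\limsup g\le\ee^{2\kappa}G=o(1/\tau')$. Lemma~\ref{short} completes the proof.
\end{proof}

\subsection*{B7. Nearly critical growth: cycles}

We prove theorem~\ref{t4}(2). By theorem~\ref{t2}(5) we may assume $\gamma^{-1/3+\varepsilon}\le\tau\le C$. Put $M=\gamma\tau$ and fix an integer $n>2/\varepsilon$. Constants may depend on $n$. Consider histories with
\begin{equation}\label{set}
0\le x\le\tfrac12,\quad x(0)=\tfrac12,\quad0\le v\le\gamma^{-7n},\quad v(0)>0 .
\end{equation}
Their solutions satisfy $0<x<1$ and $0<v\le V$ for $t\ge0$. We show that they return to this set.

\medskip\noindent\emph{Step 1: growth.}
Since $\dot v\le\gamma v_\tau$, the running maximum of $v$ grows by a factor at most $1+M\le\gamma^2$ in time $\tau$. Let $t_1$ be the first time with $x=1/4$, which is finite by lemma~\ref{perm}. Let $t_0$ be the smaller of $t_1$ and the first time with $v=1/\tau$. Then $t_0>3n\tau$.

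On $[0,t_0]$ we have $g\ge\gamma/4$ and $f(v)\le Cv/\tau$. Hence, for $0\le t'\le t\le t_0$,
\begin{equation}\label{harnack}
v(t)\ge cv(t')\ \text{ if }t-t'\le2\tau,\qquad
v(t)\ge c\gamma\int_{t-2\tau}^{t-\tau}v\ \text{ if }t\ge2\tau .
\end{equation}
Together these give $v(t)\ge2v(t-2\tau)$. So the first inequality holds without the restriction on $t-t'$, and $\int_0^tv\le C\tau v(t)$. If $t_0=t_1$, then $\kappa\int_0^{t_0}v\ge\ln3$. In either case $v(t_0)\ge c/\tau$.

\medskip\noindent\emph{Step 2: the growth is not abrupt.}
Let $\rho(t)=Mv(t-\tau)/v(t)$, so that $\tau\dot\eta\le\rho$. Let $3\tau\le t\le t_0$. On $[t-2\tau,t-\tau]$ we have
\[
\dot v\le C\gamma v(t-2\tau)=C\rho(t-\tau)v(t-\tau)/\tau .
\]
Thus $v\ge v(t-\tau)/2$ on an interval of length $c\tau/[1+\rho(t-\tau)]$ ending at $t-\tau$. By \eqref{harnack},
\begin{equation}\label{rho}
\rho(t)\le C[1+\rho(t-\tau)].
\end{equation}
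Also by \eqref{harnack}, $v(t)\ge cMv(t-\frac n{n-1}\tau)$. Using this $n-1$ times gives, for $(n+2)\tau\le t\le t_0$,
\[
\prod_{j=0}^{n-1}\rho(t-j\tau)=M^n\frac{v(t-n\tau)}{v(t)}\le CM .
\]
One of the factors is at most $CM^{1/n}$, so $\rho(t)\le CM^{1/n}$ by \eqref{rho}. Consequently $v\ge c/\tau$ on $[t_0-\ell,t_0]$, where $\ell=\tau M^{-1/n}$.

With a smaller $c$, this bound persists until $t_1$. On $[t_0,t_0+\tau]$ it follows from $\dot v\ge-f(v)$. After that, the constant $c/\tau$ is a subsolution, because $\delta+sc/\tau\le\gamma/4$.

\medskip\noindent\emph{Step 3: overshoot.}
Let $t_2=t_1+\tau$. On $[t_2-\ell,t_2]$ we now have $\dot v\ge cM/\tau^2-f(v)$. Since $\ell\sqrt M/\tau\to\infty$, it follows that $v\ge c\sqrt M/\tau$ on the second half of this interval. Therefore
\[
\xi(t_2)\le\xi^\circ+\kappa\tau-cM^{1/2-1/n}\le-L_0,\qquad L_0=\gamma^\varepsilon/\tau .
\]
The last step uses $\tau\sqrt M\ge\gamma^{3\varepsilon/2}$ and $1/n<\varepsilon/2$.

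\medskip\noindent\emph{Step 4: collapse and return.}
Let $t_3$ be the first time after $t_2$ with $g=\delta/2$. Until $t_3$, comparison gives $v\le V\ee^{-\mu(t-t_2-\tau)}$, where $\mu>0$ is fixed with $\mu+\delta\ee^{\mu\tau}/2\le\delta$. Since $\xi(t_2)\ge\xi(t_1)-\kappa V\tau$, the time $t_3-t_2$ is finite, with a bound that does not depend on the history. Also $t_3-t_2\ge cL_0$, because $\dot\xi\le\kappa$.

Put $T_0=2(\xi^\circ-\xi_{\delta/2})/\kappa\le C\ln\gamma$. The growth bound of step 1 gives
\[
v\le\exp\big[(C\ln^2\gamma-c\gamma^\varepsilon)/\tau\big]\le\gamma^{-7n}\qquad\text{on }[t_3-\tau,t_3+T_0].
\]
So $\dot\xi>\kappa/2$ there, and $x$ crosses $1/2$ transversally at a time $t_4<t_3+T_0$. The history at $t_4$ satisfies \eqref{set}. Moreover $v(t_1)\ge1$ and $\dot\eta\ge-1-\gamma$. Hence $v(t_4)\ge v_0$ for some $v_0>0$ that does not depend on the initial history.

\medskip\noindent\emph{Step 5: a fixed point.}
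Let $\Omega$ be the set \eqref{set} with the condition $v(0)\ge v_0$ added. It is nonempty, closed, bounded and convex. The map to the history at $t_4$ sends $\Omega$ into itself. Its image is relatively compact, since $t_4>\tau$ and derivatives are bounded.

To check continuity, note that $t_4$ is the first time with $x=1/2$ after $\xi$ has reached $-L_0/2$. Fix one history, with its times $t_1,t_2$. A nearby solution first reaches $-L_0/2$ in $(t_1,t_2)$, and cannot return to $x=1/2$ by time $t_2$. Its return time is thus its first time after $t_2$ with $x=1/2$, which is close to $t_4$ by transversality. Schauder's theorem now gives a fixed point, and its solution is a cycle. \qed

\subsection*{B8. Direction of the Hopf bifurcation}

\begin{proof}[Proof of proposition~\ref{p1}]
In the time variable $\kappa t$, with the delay rescaled accordingly, \eqref{sys} reads
\[
\kappa\xi''+a\xi'-s\xi'^2+\big[H(\xi)-(1+H(\xi))\xi'\big]_\tau=0 .
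\]
Let $\Delta$ and $\omega$ now denote its characteristic function and Hopf frequency. At $\tau=\tc$ insert
\[
\xi=2\re\big(b\,\ee^{\ii\omega t}+w_2b^2\ee^{2\ii\omega t}\big)+w_0|b|^2 .
\]
Choose $w_0,w_2$ to cancel the quadratic terms, and let $\Gamma$ be the coefficient of $|b|^2b\,\ee^{\ii\omega t}$. The cubic normal form coefficient is $-\Gamma/\Delta'(\ii\omega)$. The bifurcation is subcritical if its real part is positive \cite[chapter X]{diekmann}.

Take $s=2/3$, so that $r<e_D$. All these expressions extend continuously to $\kappa=K=0$. There $H(\xi)=\ee^\xi-1$ and
\[
\Delta(\lambda)=\tfrac53\lambda+(1-\lambda)\ee^{-\lambda\tau},\quad\omega=\tfrac34,\quad
\ee^{-\ii\theta}=\frac{3-4\ii}5,\quad\Delta(2\ii\omega)=\frac{-43+49\ii}{25}.
\]
We find $w_0=2s\omega^2-1=-1/4$ and
\[
w_2=-\frac{s\omega^2+\frac12(1-2\ii\omega)\ee^{-2\ii\theta}}{\Delta(2\ii\omega)}=-\frac{61+283\ii}{1360},
\]
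\[
\Gamma=-4s\omega^2w_2-\ii a\omega\big(w_0+w_2+\tfrac12\big)=\frac{-1049+303\ii}{5440}.
\]
Also $\Delta'(\ii\omega)=\frac{16}{15}+\ii(\frac45+\frac53\theta)$, with $\theta=\arctan\frac43<1$. Hence
\[
5440\,\re\big(\Gamma\,\overline{\Delta'(\ii\omega)}\big)<\frac{-1049\cdot16+303\cdot37}{15}<0 .
\]
The sign persists for $s$ near $2/3$ and small $\kappa,K>0$. Every such triple occurs in \eqref{model}. Given $\alpha$, $e_D$ and $N$, take $B=\alpha e_DK$, $r=e_D-(1-s)B$, $p\beta=\kappa B$, $\bmx=\kappa r/(\alpha s)$ and $\Rm=N\bmx/e_D$.
\end{proof}

\end{document}
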